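\documentclass[12pt,reqno]{article}
\usepackage[letterpaper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\cR}{\mathscr R}
\newcommand{\cF}{\mathscr F}
\newcommand{\cG}{\mathscr G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ua}{\uparrow}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
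\DeclareMathOperator{\tr}{trace}

\begin{document}
\title{The exact rate of convergence of estimating the Hurst parameter\\
of rough stochastic volatility models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han and Schied proved that the sequential scale estimator $\cR^s_n$, applied to the antiderivative of $g\circ X$ for a drifted fractional Brownian motion $X$ and $g\in C^2(\bR)$, has an almost sure error of order at most $\sqrt n\,2^{-(\frac H2\wedge\frac14)n}$. We determine the exact rate and its constant under the same hypotheses. For $H<1/4$, the error multiplied by $2^{2Hn}$ converges almost surely to an explicit limit, which is negative unless $g$ is affine on the range of $X$. In all other cases, the error obeys a law of the iterated logarithm with rate $2^{-n/2}\sqrt{\log n}$. For sufficiently smooth $g$, not necessarily monotone, we construct an estimator that has the latter rate for every $H\in(0,1)$ and satisfies a stable central limit theorem. All results also hold in the rough Bergomi model.
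\end{abstract}

\section{Introduction and statement of the main results}

Let the price of an asset follow the dynamics $dS_t=\sigma_tS_t\,dB_t$, with a Brownian motion $B$ and a continuous adapted volatility $\sigma$. Since the empirical study of Gatheral, Jaisson and Rosenbaum \cite{GJR}, it has become common to take $\sigma_t^2=g(X_t)$, where $X$ behaves locally like a fractional Brownian motion with a small Hurst parameter $H$. In the rough fractional stochastic volatility model of \cite{GJR}, one has $g(x)=e^{2x}$ and $X$ is a fractional Ornstein--Uhlenbeck process. In the rough Bergomi model \cite{BFG}, $g$ is again exponential and $X$ is a Riemann--Liouville process plus a deterministic function. We study the estimation of $H$, with $g$ unknown, from discrete observations of the integrated variance
\begin{equation}\label{eq Y}
Y_t=\langle\log S\rangle_t=\int_0^tg(X_s)\,ds,\qquad 0\le t\le1.
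\end{equation}

Estimators of $H$ that allow for the latency of $\sigma$ were developed by Bolko et al.~\cite{Bolko}, Fukasawa et al.~\cite{FTW} and Chong et al.~\cite{ChongCLT,ChongMinimax}. Han and Schied \cite{HSDerivative} proposed a pathwise estimator that uses the values of $Y$ at the points $k2^{-n-2}$. For $y\in C[0,1]$ and $0\le k<2^n$, put
\[
\vartheta_{n,k}:=2^{3n/2+3}\Big(y\Big(\frac{4k}{2^{n+2}}\Big)-2y\Big(\frac{4k+1}{2^{n+2}}\Big)+2y\Big(\frac{4k+3}{2^{n+2}}\Big)-y\Big(\frac{4k+4}{2^{n+2}}\Big)\Big).
\]
Their basic estimator can be written as
\[
\wh\cR_n(y):=-\frac1n\log_4Q_n(y),\qquad\text{where}\qquad Q_n(y):=4^{-n}\sum_{k=0}^{2^n-1}\vartheta_{n,k}^2 .
\]
It changes when $y$ is multiplied by a constant, and they remove this dependence as follows.

\begin{definition}[\cite{HSDerivative}]\label{def seq}
Let $m\in\bN$, $\alpha_0>0$ and $\alpha_1,\dots,\alpha_m\ge0$ be given. For $n\ge m+2$, the \emph{sequential scale estimator} is $\cR^s_n(y):=\wh\cR_n(\eta_n^sy)$, where $\eta^s_n$ minimizes
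\[
\sum_{k=n-m}^n\alpha_{n-k}\big(\wh\cR_k(\eta y)-\wh\cR_{k-1}(\eta y)\big)^2\qquad\text{over }\eta>0.
\]
\end{definition}

The convergence of $\cR^s_n$ has been studied for processes
\begin{equation}\label{eq drift}
X_t=x_0+W^H_t+\int_0^t\xi_s\,ds,
\end{equation}
where $W^H$ is a fractional Brownian motion and $\xi$ is progressively measurable for its filtration. The paths of $\xi$ are assumed to be a.s.~bounded if $H\le1/2$, and a.s.~H\"older continuous of some order exceeding $2H-1$ if $H>1/2$. Whenever the derivatives exist, we write
\[
I_i:=\int_0^1g^{(i)}(X_t)^2\,dt\qquad\text{and}\qquad J:=\int_0^1g'(X_t)^4\,dt.
\]
The main theorem of \cite{HSRate} states that if $g\in C^2(\bR)$ and $I_1>0$ a.s., then
\begin{equation}\label{eq old}
|\cR^s_n(Y)-H|=\cO\big(\sqrt n\cdot2^{-(\frac H2\wedge\frac14)n}\big)\qquad\bP\text{-a.s.}
\end{equation}
For $g(x)=x$, the better bound $\cO(2^{-n/2}\sqrt{\log n})$ is given in \cite[Theorem 2.8]{HSDerivative}, and its sharpness is left open in \cite[Remark 2.9]{HSDerivative}. For the rough Bergomi model, \cite[Corollary 2.5]{HSDerivative} gives the consistency of $\wh\cR_n$ without a rate. We will show that the true exponent in \eqref{eq old} is $2H\wedge\frac12$, and we will identify the logarithmic factor and the constants.

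We work with a class of processes that is larger than \eqref{eq drift}. For a two-sided Brownian motion $W$, $H\in(0,1)$ and $\nu\in[0,\infty]$, let
\[
W^{H,\nu}_t:=C_H\int_{-\nu}^t\big((t-u)^{H-1/2}-(-u)_+^{H-1/2}\big)\,dW_u,
\]
where $C_H$ is such that $W^H:=W^{H,\infty}$ is a standard fractional Brownian motion. We call a continuous process $X$ \emph{admissible} if its law on $C[0,1]$ is absolutely continuous with respect to the law of $\mu+W^{H,\nu}$, for some $\nu$ and some deterministic $\mu\in C[0,1]\cap C^2(0,1]$ with
\begin{equation}\label{eq mu}
\sup_{0<t\le1}\big(t^{1-H}|\mu'(t)|+t^{2-H}|\mu''(t)|\big)<\infty.
\end{equation}
By \cite[Theorems 1.1 and 1.4]{HSGirsanov}, the law of \eqref{eq drift} is absolutely continuous with respect to that of $x_0+W^H$, so \eqref{eq drift} is admissible. The rough Bergomi model with a positive $C^2$ forward variance curve is also covered. There, $\nu=0$ and $\mu$ is the sum of a $C^2$-function and a multiple of $t^{2H}$.

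To state the constants, let $\psi:=2\cdot\mathbf 1_{[1/4,3/4]}-\mathbf 1_{[0,1]}$ and
\begin{align*}
\kappa(\theta)&:=-\frac12\iint\psi(s)\psi(t)|t-s|^{2\theta}\,ds\,dt=\frac{4(3^b-2^b-1)-4^b}{4^b\,b(b-1)},\qquad b=2\theta+2,\\
\rho_i(k)&:=-2^{iH-1}\iint\psi(s)\psi(t)\big|2^{-i}(k+s)-t\big|^{2H}\,ds\,dt .
\end{align*}
For $0<\theta<1$, the number $\kappa(\theta)$ is the variance of $\int\psi(s)W^\theta_s\,ds$ and is strictly positive. With a real polynomial $c(z)=\sum_ic_iz^i\neq0$ we associate
\[
v(c):=\sum_{i,j}c_ic_j\,2^{1+i\wedge j}\sum_{k\in\bZ}\rho_{|i-j|}(k)^2\qquad\text{and}\qquad\Sigma(c):=\frac{\sqrt{v(c)J}}{\kappa(H)I_1\log4}.
\]
Lemma \ref{lemma fluct} shows that $0<v(c)<\infty$, so that $0<\Sigma(c)<\infty$ whenever $I_1>0$. Finally, let
\[
c^s(z):=(z-1)\frac{\sum_{i=0}^m\alpha_iz^i}{\sum_{i=0}^m\alpha_i}\qquad\text{and}\qquad\Lambda:=\frac{c^s(4^H)\,\kappa(2H)}{4\,\kappa(H)\log 4}\cdot\frac{I_2}{I_1}.
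\]
Throughout, $\cN$ is a standard normal variable, defined on an extension of the probability space and independent of everything else.

\begin{theorem}\label{thm main}
Let $X$ be admissible, let $g\in C^2(\bR)$ satisfy $I_1>0$ a.s., and let $Y$ be as in \eqref{eq Y}.
\begin{enumerate}[\rm(a)]
\item If $H<1/4$, then
\[
\lim_{n\ua\infty}2^{2Hn}\big(\cR^s_n(Y)-H\big)=-\Lambda\qquad\bP\text{-a.s.},
\]
and $\Lambda>0$ on $\{I_2>0\}$.
\item If $H\ge1/4$, then $\bP$-a.s.
\begin{equation}\label{eq LIL}
\limsup_{n\ua\infty}\frac{\cR^s_n(Y)-H}{2^{-n/2}\sqrt{2\log n}}=-\liminf_{n\ua\infty}\frac{\cR^s_n(Y)-H}{2^{-n/2}\sqrt{2\log n}}=\Sigma(c^s).
\end{equation}
If $H<1/4$, then \eqref{eq LIL} holds a.s.~on $\{I_2=0\}$.
\item If $H>1/4$, then
\begin{equation}\label{eq CLT}
2^{n/2}\big(\cR^s_n(Y)-H\big)\longrightarrow\Sigma(c^s)\,\cN\qquad\text{stably in law.}
\end{equation}
If $H=1/4$, the same holds with the limit $\Sigma(c^s)\,\cN-\Lambda$.
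\end{enumerate}
\end{theorem}

\begin{remark}
Parts (a) and (b) give the exact order of the error for almost every trajectory. The exponent in \eqref{eq old} is multiplied by four if $H\le1/4$, and by at least two for every $H$. Taking $g(x)=x$ in (b) shows that \cite[Theorem 2.8]{HSDerivative} is sharp. For $g(x)=e^{2x}$ we have $I_2=4I_1$, so $\Lambda$ is deterministic. With $H=0.1$ and the parameters $m=3$, $\alpha_i=1$ used in the simulations of \cite{HSRate}, we find $\Lambda\approx0.17$. The error is then asymptotically equivalent to $-\Lambda2^{-n/5}$, whereas \eqref{eq old} gives $\cO(\sqrt n\,2^{-n/20})$. In particular, $\cR^s_n$ eventually overstates the roughness of the volatility.
\end{remark}

A second derivative is not needed to improve on \eqref{eq old}. The next bound does so for every $\gamma>1/4$.

\begin{proposition}\label{prop Holder}
Let $X$ be admissible, let $g\in C^1(\bR)$ satisfy $I_1>0$ a.s., and suppose that $g'$ is locally H\"older continuous with exponent $\gamma\in(0,1]$. Then
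\[
|\cR^s_n(Y)-H|=\cO\big(n2^{-2\gamma Hn}+2^{-n/2}\sqrt{\log n}\big)\qquad\bP\text{-a.s.}
\]
If $4\gamma H>1$, then \eqref{eq LIL} and \eqref{eq CLT} hold.
\end{proposition}

The bias in Theorem \ref{thm main}(a) comes from an expansion of $Q_n(Y)$ in powers of $4^{-Hn}$. Its terms can be eliminated without knowledge of $g$ and without a pilot estimate of $H$.

\begin{definition}\label{def extra}
For $p\in\bN$, define polynomials $e_0,\dots,e_p$ by $\prod_{j=1}^p(z-u^j)=\sum_{i=0}^pe_i(u)z^i$. For $n\ge p$, let $u_n$ be the largest positive zero of
\[
\pi_n(u):=\sum_{i=0}^pe_i(u)\,Q_{n-i}(y),
\]
with $u_n:=1$ if no such zero exists. The \emph{extrapolated estimator of order $p$} is $\cR_n^{(p)}(y):=\log_4u_n$.
\end{definition}

This estimator is scale-invariant and uses the same observations as $\cR^s_n$. For $p=2$, for example, one solves the cubic equation $u^3Q_n-(u^2+u)Q_{n-1}+Q_{n-2}=0$.

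\begin{theorem}\label{thm extra}
Let $X$ be admissible, let $p>1/(4H)$, and let $g\in C^{p+1}(\bR)$ satisfy $I_1>0$ a.s. Then \eqref{eq LIL} and \eqref{eq CLT} hold with $\cR^s_n$ replaced by $\cR_n^{(p)}$ and $c^s$ replaced by
\[
c^{(p)}(z):=(z-1)\prod_{j=1}^{p-1}\frac{z-4^{jH}}{1-4^{jH}}.
\]
\end{theorem}

\begin{remark}
For $g\in C^\infty(\bR)$, no lower bound on $H$ needs to be known. Since $\cR^s_n(Y)-H=o(1/n)$ a.s., the order $p_n:=\lfloor1/(4\cR^s_n(Y))+1/n\rfloor+1$ eventually equals $\lfloor1/(4H)\rfloor+1$; this way of rounding is borrowed from \cite[Section 3]{ChongCLT}. Hence the single estimator $\cR_n^{(p_n)}$ has the exact almost sure rate $2^{-n/2}\sqrt{\log n}$ of the linear case for all $H\in(0,1)$. Extrapolation has two costs: it requires more smoothness of $g$ when $H\le1/4$, and the coefficients of $c^{(p)}$ are large when $H$ is small. We do not claim that its asymptotic variance is optimal.
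\end{remark}

The threshold $H=1/4$ is known from related problems with point observations. The closest work is that of Chan and Wood \cite{ChanWood} on increment-based estimators for smooth transforms of stationary Gaussian processes. Depending on the roughness, their limits include Lebesgue integrals and mixed normal variables. The same transition occurs for weighted quadratic variations \cite{Nourdin,NNT,NR} and for power variations of controlled processes \cite{LiuWang}. These are limit theorems in law or in probability under stronger smoothness assumptions, while Theorem \ref{thm main} gives exact almost sure asymptotics, for integrated observations and $g\in C^2(\bR)$. For exponential $g$, Chong et al.~\cite[Proposition 5]{ChongMinimax} expand the energy levels of the logarithm of the integrated variance in powers of $4^{-Hn}$ and remove the bias iteratively. Theorem \ref{thm extra} shares this idea. In our case $g$ is unknown and the coefficients of the expansion are random, so we eliminate them by Richardson extrapolation.

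The proof of \eqref{eq old} in \cite{HSRate} freezes $g'(X)$ on blocks of length $2^{-n/2}$ and bounds the error on each block in absolute value. We exploit the cancellation between these errors by conditioning on the past. The tool is a version of McLeish's mixingale inequality \cite{McLeish}, used in the spirit of stochastic sewing \cite{Le,MP}. For $H<1/2$, Price's Gaussian differentiation formula \cite{Price} then relates the squared increments of $g(X)$ to those of $g'(X)$. Iterating this relation gives an almost sure counterpart of the variance expansion of Houdr\'e and Kagan \cite{HK}. Each term costs only one derivative of $g$, which is why $C^2$ suffices.

\section{Proof of Theorem \ref{thm main} and Proposition \ref{prop Holder}}\label{sec proof}

In the lemmas of this section, we assume that $X=\mu+W^{H,\nu}$, that $g\in C^1(\bR)$ has compact support, and that $g'$ is H\"older continuous with exponent $\gamma\in(0,1]$. The general case is reduced to this one at the end of the section. We write $\|\cdot\|_q$ for the norm of $L^q(\bP)$, $q<\infty$. The letter $C$ denotes deterministic constants that do not depend on $n$, on summation indices, or on time variables.

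Let $h:=2^{-n}$ and $X^k_s:=X_{(k+s)h}$ for $s\in[0,1]$. Unless indicated otherwise, sums over $k$ run from $0$ to $2^n-1$. We put
\[
D_kf:=h^{-H}\int_0^1\psi(s)f(X^k_s)\,ds,\qquad \wt Z_k:=h^{-H}\int_0^1\psi(s)X^k_s\,ds,\qquad Z_{n,k}:=h^{-H}\int_0^1\psi(s)W^H_{(k+s)h}\,ds.
\]
Note that $\int\psi(s)\,ds=\int s\psi(s)\,ds=0$ and $\bE Z_{n,k}^2=\kappa(H)$. The coefficients of $Y$ are $\vartheta_{n,k}=8h^{H-1/2}D_kg$, and so
\begin{equation}\label{eq QT}
Q_n(Y)=64\cdot4^{-Hn}\,T_n\qquad\text{for}\qquad T_n:=h\sum_k(D_kg)^2.
\end{equation}
For a polynomial $c$ and a sequence $(x_n)$, we write $c[x]_n:=\sum_ic_ix_{n-i}$.

The analysis of $T_n$ proceeds in the following steps.
\begin{itemize}
\item Lemma \ref{lemma mix} bounds a sum in terms of the conditional expectations of its terms, and Lemma \ref{lemma cond} estimates the conditional expectations that we need.
\item Lemma \ref{lemma first} splits $T_n$ into its limit, a bias $E_n$ and a fluctuation $M_n$.
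\item Lemma \ref{lemma bias} expands $E_n$ in powers of $4^{-Hn}$.
\item Lemma \ref{lemma fluct} gives the law of the iterated logarithm and the central limit theorem for $M_n$.
\end{itemize}

Let $\cF_a$ be generated by the increments of $W$ up to time $a$, and let $\bE_a$, $\Var_a$ and $\Cov_a$ refer to conditioning on $\cF_a$. We include a proof of the following form of McLeish's inequality.

\begin{lemma}\label{lemma mix}
For each $\beta>1/2$ there are $\delta,C>0$ with the following property. Let $0<\varepsilon\le1$, and for $0\le k<2^n$ let $F_k$ be $\cF_{(k+1)h}$-measurable with
\[
\|F_k\|_2\le\varepsilon\qquad\text{and}\qquad\|\bE_{(k-j)h}F_k\|_2\le j^{-\beta}\quad\text{for }1\le j\le k.
\]
Then $\|h\sum_kF_k\|_2\le C\varepsilon^\delta h^{1/2}$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1)$ with $\beta':=(1-\delta)\beta>1/2$, and let $F_{k,j}:=\bE_{(k+1-j)h}F_k$ for $0\le j\le k+1$. The hypotheses give
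\[
\|F_{k,j}\|_2\le\varepsilon\wedge3^\beta(j+1)^{-\beta}\le C\varepsilon^\delta(j+1)^{-\beta'}.
\]
Put $d_{k,j}:=F_{k,j}-F_{k,j+1}$ for $j\le k$ and $d_{k,j}:=0$ for $j>k$, so that $F_k=\bE_0F_k+\sum_jd_{k,j}$. The $d_{k,j}$ are orthogonal in $k$ for fixed $j$, and in $j$ for fixed $k$. Hence, for each $i\ge0$,
\[
\sum_{2^i\le j+1<2^{i+1}}\Big\|\sum_kd_{k,j}\Big\|_2\le2^{i/2}\Big(\sum_k\sum_{j\ge2^i-1}\|d_{k,j}\|_2^2\Big)^{1/2}\le C\varepsilon^\delta h^{-1/2}\,2^{i(1/2-\beta')}.
\]
The right-hand side is summable in $i$. Moreover, $\sum_k\|\bE_0F_k\|_2\le C\varepsilon^\delta\sum_k(k+1)^{-1/2}\le C\varepsilon^\delta h^{-1/2}$.
\end{proof}

We next collect some facts on the conditional law of $X$. For fixed $a\in[0,1)$ and $t>a$, let $U_t:=\bE_aX_t$ and $\bar U_t:=\bE_aW^H_t$. Then
\[
X_t-U_t=W^H_t-\bar U_t=C_H\int_a^t(t-u)^{H-1/2}\,dW_u=:V_t.
\]
The process $V$ is independent of $\cF_a$, and $\varsigma(t):=\Var V_t=C_H^2(t-a)^{2H}/(2H)$. The processes $U$ and $\bar U$ are of class $C^2$ on $(a,1]$. From It\^o's isometry and \eqref{eq mu} we get
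\begin{equation}\label{eq U}
\|X_t-X_s\|_q\le C|t-s|^H\qquad\text{and}\qquad\|U^{(i)}_t\|_q+\|\bar U^{(i)}_t\|_q\le C(t-a)^{H-i},\quad i=1,2.
\end{equation}

For $\chi\in C_c^\infty(0,\infty)$, extended by zero to $\bR$, let
\[
\theta_\chi(u):=\frac{1}{C_H\Gamma(H+\frac12)\Gamma(\frac32-H)}\int_0^u(u-r)^{1/2-H}\chi''(r)\,dr,\qquad u\ge0.
\]
The beta integral shows that $C_H\int_0^t(t-u)^{H-1/2}\theta_\chi(u)\,du=\chi(t)$. Two integrations by parts, for $u$ beyond the support of $\chi$, show that $|\theta_\chi(u)|\le C(1+u)^{-3/2-H}$. For $\ell>0$, the Gaussian variable
\[
\zeta=\zeta(\chi,a,\ell):=\ell^{-H-1/2}\int_a^\infty\theta_\chi\Big(\frac{u-a}\ell\Big)\,dW_u
\]
is therefore well defined. It is independent of $\cF_a$ and satisfies
\begin{equation}\label{eq zeta}
\|\zeta\|_2\le C\ell^{-H}\qquad\text{and}\qquad\Cov(\zeta,X_t)=\Cov(\zeta,W^H_t)=\chi\Big(\frac{t-a}\ell\Big),\quad0\le t\le1.
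\end{equation}

Finally, for $f\in C^1(\bR)$ and $0\le s\le t\le1$, we define
\[
\Delta_kf(s,t):=h^{-2H}\big(f(X^k_t)-f(X^k_s)\big)^2-\int_s^tf'(X^k_s)f'(X^k_r)\,2H(r-s)^{2H-1}\,dr.
\]

\begin{lemma}\label{lemma cond}
Let $1\le j\le k<2^n$, $a=(k-j)h$ and $0\le s\le t\le1$. Let $f$ be continuous with compact support.
\begin{enumerate}[\rm(a)]
\item $\|\bE_a[f(X^k_t)-f(X^k_s)]\|_2\le C\|f\|_\infty\,j^{-1}$.
\item $\|\bE_a[\wt Z_k^2]-\kappa(H)\|_2\le Cj^{-2}$.
\item If $f\in C^1(\bR)$, then $\|\bE_a[\Delta_kf(s,t)]\|_2\le C\|f'\|_\infty^2\,j^{H-1}$.
\item If $H\ge1/2$ and $\Phi'=f$, then $\|\bE_a[\wt Z_k\,D_k\Phi-\kappa(H)f(X_{kh})]\|_2\le C\|f\|_\infty\,j^{-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By mollification we may assume $f\in C_c^\infty(\bR)$. We normalize $\|f\|_\infty=1$ in (a) and (d), and $\|f'\|_\infty=1$ in (c). Let $\ell:=jh$. For $r\in[kh,(k+1)h]$ we have $\ell\le r-a\le2\ell$. Thus $|\varsigma^{(i)}(r)|\le C\ell^{2H-i}$, and moving derivatives onto the Gaussian density gives
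\begin{equation}\label{eq heat}
|\bE_af^{(i)}(X_r)|\le C\|f\|_\infty\,\ell^{-iH}.
\end{equation}
Fix $\chi$ with $\chi=1$ on $[1,2]$ and let $\zeta:=\zeta(\chi,a,\ell)$. By \eqref{eq zeta}, $\Cov_a(\zeta,X_r)=1$ for all these $r$.

(a) We have $\frac d{dr}\bE_af(X_r)=U'_r\,\bE_af'(X_r)+\frac12\varsigma'(r)\,\bE_af''(X_r)$. By \eqref{eq U} and \eqref{eq heat}, this has $L^2$-norm at most $C/\ell$. Now integrate over an interval of length at most $h$.

(b) Since $\psi$ annihilates affine functions, \eqref{eq U} gives
\begin{equation}\label{eq EZ}
\|\bE_a\wt Z_k\|_q+\|\bE_aZ_{n,k}\|_q\le Ch^{2-H}\ell^{H-2}=Cj^{H-2}.
\end{equation}
Moreover, $\wt Z_k-\bE_a\wt Z_k=Z_{n,k}-\bE_aZ_{n,k}$, and so
\begin{equation}\label{eq VZ}
\Var_a\wt Z_k=\kappa(H)-\|\bE_aZ_{n,k}\|_2^2.
\end{equation}
The claim follows because $2H-4\le-2$.

(c) Let $r_0:=(k+s)h<r\le(k+1)h$ and $\phi(x,y):=(f(y)-f(x))^2$. Given $\cF_a$, the vector $(X_{r_0},X_r)$ is Gaussian with mean $(U_{r_0},U_r)$, variances $\varsigma(r_0)$ and $\varsigma(r)$, and covariance
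\[
\tfrac12\big(\varsigma(r_0)+\varsigma(r)-(r-r_0)^{2H}+e(r)\big),\qquad\text{where }e(r):=\|\bar U_r-\bar U_{r_0}\|_2^2 .
\]
We differentiate the Gaussian expectation with respect to these parameters and use $\phi_{xy}(x,y)=-2f'(x)f'(y)$. With $\phi$ and its derivatives evaluated at $(X_{r_0},X_r)$, this gives
\begin{equation}\label{eq Price}
\begin{split}
&\frac d{dr}\bE_a\phi-2H(r-r_0)^{2H-1}\,\bE_a[f'(X_{r_0})f'(X_r)]\\
&\qquad=U'_r\,\bE_a\phi_y+\frac12\varsigma'(r)\,\bE_a[\phi_{xy}+\phi_{yy}]-e'(r)\,\bE_a[f'(X_{r_0})f'(X_r)].
\end{split}
\end{equation}
We have $\|\phi_y\|_4\le Ch^H$. Gaussian integration by parts gives $\bE_a[\phi_{xy}+\phi_{yy}]=\bE_a[\zeta\phi_y]$, which has $L^2$-norm at most $C\ell^{-H}h^H$. Also, $|e'(r)|\le2\|\bar U_r-\bar U_{r_0}\|_2\|\bar U_r'\|_2\le Ch^H\ell^{H-1}$. So each term on the right of \eqref{eq Price} has $L^2$-norm at most $Ch^H\ell^{H-1}$. As $\phi$ vanishes at $r=r_0$, the claim follows by integrating over $r\in(r_0,(k+t)h]$ and dividing by $h^{2H}$.

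(d) Let $x:=X_{kh}$ and $b_s:=h^{-H}(X^k_s-x)$, so that $\wt Z_k=\int\psi(s)b_s\,ds$ and $\|b_s\|_q\le C$. By Taylor's formula,
\begin{equation}\label{eq Taylor}
\begin{split}
\wt Z_kD_k\Phi&=f(x)\wt Z_k^2+\frac{h^H}2\int_0^1\psi(s)f'(x)\wt Z_kb_s^2\,ds\\
&\qquad+\frac{h^{2H}}2\int_0^1\!\!\int_0^1\psi(s)(1-u)^2f''(x+uh^Hb_s)\wt Z_kb_s^3\,du\,ds.
\end{split}
\end{equation}
The variable $\zeta$ is uncorrelated with all $b_s$ and has covariance one with $x$. Two integrations by parts therefore give
\[
\bE_a\big[f''(x+uh^Hb_s)\wt Z_kb_s^3\big]=\bE_a\big[f(x+uh^Hb_s)\wt Z_kb_s^3\,(\zeta^2-\bE\zeta^2)\big].
\]
So the conditional expectation of the last term in \eqref{eq Taylor} has $L^2$-norm at most $Ch^{2H}\ell^{-2H}\le C/j$.

For the other two terms, we use
\[
\Cov_a(b_s,x)=\tfrac12h^{-H}\big(\varsigma((k+s)h)-\varsigma(kh)-\Var(V_{(k+s)h}-V_{kh})\big),
\]
where the last variance is at most $h^{2H}$. Together with \eqref{eq U}, \eqref{eq EZ}, the vanishing moments of $\psi$ and $H\ge1/2$, this yields
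\begin{equation}\label{eq unpaired}
\begin{split}
\|\bE_ab_s\|_q+\ell^{-H}|\Cov_a(b_s,x)|&\le C(j^{H-1}+j^{-H})\le Cj^{H-1},\\
\|\bE_a\wt Z_k\|_q+\ell^{-H}|\Cov_a(\wt Z_k,x)|&\le C(j^{H-2}+j^{-H})\le Cj^{-H}.
\end{split}
\end{equation}
Let $\xi_1,\dots,\xi_d$ be chosen among $\wt Z_k$ and $b_s$. Repeated Gaussian integration by parts writes $\bE_a[f^{(i)}(x)\xi_1\cdots\xi_d]$ as a finite sum of products. In each product, some of the $\xi$'s are paired and contribute their conditional covariances, which are bounded. Each unpaired $\xi$ contributes either $\bE_a\xi$ or $\Cov_a(\xi,x)$. The remaining factor is $\bE_af^{(i+l)}(x)$, where $l$ is the number of factors $\Cov_a(\xi,x)$. By \eqref{eq heat}, the $L^2$-norm of such a product is at most $C\ell^{-iH}$ times the product of the bounds \eqref{eq unpaired} over the unpaired variables.

In the second term of \eqref{eq Taylor} we have $d=3$, so at least one variable is unpaired. This term thus contributes at most $Ch^H\ell^{-H}j^{H-1}=C/j$. In the first term, either the two variables are paired or both are unpaired. Its conditional expectation hence differs from $\Var_a(\wt Z_k)\,\bE_af(x)$ by at most $Cj^{-2H}\le C/j$ in $L^2$. We conclude with \eqref{eq EZ} and \eqref{eq VZ}.
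\end{proof}

We now isolate the fluctuations of $T_n$. Let
\[
N_n:=2^{\lfloor(\log n)^2\rfloor},\qquad t_{n,k}:=\frac{(\lfloor N_nkh\rfloor-1)_+}{N_n},\qquad w_{n,k}:=g'(X_{t_{n,k}})^2,
\]
and
\[
M_n:=h\sum_kw_{n,k}\big(Z_{n,k}^2-\kappa(H)\big).
\]
We only consider $n$ so large that $N_n^5\le2^n$. Since $\sum_nN_n^{-\delta}<\infty$ for every $\delta>0$, random variables with $L^2$-norms $\cO(h^{1/2}N_n^{-\delta})$ for some $\delta>0$ are a.s.~$o(2^{-n/2})$. We call such sequences \emph{negligible}.

For functions $F$ on $\{0\le s\le t\le1\}$, we define
\[
\Psi F:=-\iint_{s<t}\psi(s)\psi(t)F(s,t)\,ds\,dt\qquad\text{and}\qquad\cJ F(s,t):=\int_s^tF(s,r)\,2H(r-s)^{2H-1}\,dr.
\]
Neither operation increases $\sup|F|$ or, for random $F$, $\sup\|F(s,t)\|_2$. We have $\cJ^i1=(t-s)^{2Hi}/i!$ and hence $\Psi\cJ^i1=\kappa(iH)/i!$. Since $\int\psi=0$, we also have
\begin{equation}\label{eq polar}
D_kf_1\cdot D_kf_2=h^{-2H}\,\Psi\big[\big(f_1(X^k_t)-f_1(X^k_s)\big)\big(f_2(X^k_t)-f_2(X^k_s)\big)\big].
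\end{equation}
If $g\in C^i(\bR)$, let
\[
A_{n,i}(s,t):=h\sum_k\big(g^{(i)}(X^k_t)-g^{(i)}(X^k_s)\big)^2,\qquad R_{n,i}(s,t):=\frac h2\sum_k\big(g^{(i)}(X^k_s)^2+g^{(i)}(X^k_t)^2\big)-I_i.
\]
We apply Lemmas \ref{lemma mix} and \ref{lemma cond}(a) to a constant multiple of $F_k=\int_0^1(f(X^k_s)-f(X^k_u))\,du$, where $f=(g^{(i)})^2$. These variables are bounded, and $\|F_k\|_2\le Ch^{\gamma H}$ if $i=1$. Thus, for some $\delta>0$,
\begin{equation}\label{eq Riemann}
\|R_{n,i}(s,t)\|_2\le Ch^{1/2}\qquad\text{and}\qquad\|R_{n,1}(s,t)\|_2\le Ch^{1/2+\delta}.
\end{equation}
If $g\in C^{i+1}(\bR)$, then inserting $2xy=x^2+y^2-(x-y)^2$ into the definition of $\Delta_k$ gives the identity
\begin{equation}\label{eq recursion}
h^{-2H}A_{n,i}=\cJ\Big[I_{i+1}-\frac12A_{n,i+1}\Big]+\cJ R_{n,i+1}+h\sum_k\Delta_kg^{(i)}.
\end{equation}

\begin{lemma}\label{lemma first}
There are random variables $E_n$ with $\|E_n\|_2\le C4^{-\gamma Hn}$ such that
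\[
T_n=\kappa(H)I_1+E_n+M_n+o(2^{-n/2})\qquad\bP\text{-a.s.}
\]
For $H<1/2$, they are given by $E_n=-\frac12\Psi\cJ A_{n,1}$.
\end{lemma}

\begin{proof}
We first write
\begin{equation}\label{eq split}
T_n=\kappa(H)I_1+E_n+h\sum_k\Xi_k+\text{a negligible term}.
\end{equation}
If $H<1/2$, we use $T_n=h^{-2H}\Psi A_{n,0}$, which follows from \eqref{eq polar}. Then \eqref{eq recursion} for $i=0$ and \eqref{eq Riemann} give \eqref{eq split} with the stated $E_n$ and with $\Xi_k:=\Psi\Delta_kg$.

If $H\ge1/2$, let $\Phi'=(g')^2$. Then
\[
(g(y)-g(x))^2=(y-x)(\Phi(y)-\Phi(x))-\frac12\int_x^y\!\!\int_x^y(g'(u)-g'(u'))^2\,du\,du',
\]
and the double integral is at most $C|y-x|^{2+2\gamma}$. By \eqref{eq polar}, $\|(D_kg)^2-\wt Z_kD_k\Phi\|_2\le Ch^{2\gamma H}$. Using \eqref{eq Riemann} for $R_{n,1}(0,0)$, we obtain \eqref{eq split} with
\[
E_n:=h\sum_k\big((D_kg)^2-\wt Z_kD_k\Phi\big)\qquad\text{and}\qquad\Xi_k:=\wt Z_kD_k\Phi-\kappa(H)g'(X_{kh})^2.
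\]

In both cases, $\|E_n\|_2\le Ch^{2\gamma H}$. By parts (c) and (d) of Lemma \ref{lemma cond}, $\|\bE_{(k-j)h}\Xi_k\|_2\le Cj^{-\beta}$, where $\beta=1-H>1/2$ in the first case and $\beta=1$ in the second. Furthermore, $\|D_kf-f'(X_{kh})\wt Z_k\|_4\le Ch^{\gamma H}$ for $f=g$ and for $f=\Phi$, because $f'$ is H\"older continuous. Hence, in both cases,
\[
\big\|\Xi_k-g'(X_{kh})^2\big(\wt Z_k^2-\kappa(H)\big)\big\|_2\le Ch^{\gamma H}.
\]
Let $P_k:=w_{n,k}(\wt Z_k^2-\kappa(H))$. Since $0\le kh-t_{n,k}\le2/N_n$, it follows that $\|\Xi_k-P_k\|_2\le CN_n^{-\gamma H}$.

We claim that $\|\bE_aP_k\|_2\le C/j$ for $a=(k-j)h$ and $1\le j\le k$. If $a\ge t_{n,k}$, then $w_{n,k}$ is bounded and $\cF_a$-measurable, and Lemma \ref{lemma cond}(b) gives the bound $Cj^{-2}$. If $a<t_{n,k}$, then $t_{n,k}>0$, and so $t_{n,k}=(k-j')h$ with $j'\ge1/(N_nh)\ge2^{n/2}$. Conditioning first on $\cF_{t_{n,k}}$ then gives the bound $C(j')^{-2}\le Ch\le C/j$. This proves the claim.

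Lemma \ref{lemma mix} now shows that $h\sum_k(\Xi_k-P_k)$ is negligible. Finally, $\wt Z_k-Z_{n,k}=\bE_0\wt Z_k-\bE_0Z_{n,k}$ has $L^4$-norm at most $C(1+k)^{H-2}$, by \eqref{eq EZ} for $k\ge1$ and by \eqref{eq U} for $k=0$. This bound is summable in $k$, so $\|h\sum_kP_k-M_n\|_2\le Ch$.
\end{proof}

\begin{lemma}\label{lemma bias}
If $H<1/2$ and $g\in C^p(\bR)$ for some $p\ge2$, then $\bP$-a.s.
\[
E_n=\sum_{i=2}^p\frac{(-1/2)^{i-1}\kappa(iH)}{i!}\,I_i\,4^{-(i-1)Hn}+o\big(4^{-(p-1)Hn}\big)+o\big(2^{-n/2}\big).
\]
\end{lemma}

\begin{proof}
Let $1\le i<p$. As $g^{(i+1)}$ is bounded, we have $\|\Delta_kg^{(i)}(s,t)\|_2\le C$. By Lemma \ref{lemma mix}, Lemma \ref{lemma cond}(c) and \eqref{eq Riemann}, the last two terms in \eqref{eq recursion} have $L^2$-norm at most $Ch^{1/2}$, uniformly in $(s,t)$. We insert \eqref{eq recursion} into $E_n=-\frac12\Psi\cJ A_{n,1}$, successively for $i=1,\dots,p-1$. Up to a term with $L^2$-norm at most $Ch^{1/2+2H}$, which is negligible, $E_n$ then equals
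\[
\sum_{i=2}^p\Big(-\frac{h^{2H}}2\Big)^{i-1}I_i\,\Psi\cJ^i1-\frac12\Big(-\frac{h^{2H}}2\Big)^{p-1}\Psi\cJ^pA_{n,p}.
\]
The paths of $g^{(p)}(X)$ are uniformly continuous, and so $|\Psi\cJ^pA_{n,p}|\le\sup A_{n,p}\to0$.
\end{proof}

It remains to study $M_n$. Its weights depend on the variables $Z_{n,k}$, and different levels $n$ are dependent as well. We deal with both issues by conditioning on a Gaussian space whose dimension is small compared with $2^n$.

\begin{lemma}\label{lemma fluct}
Let $c\ne0$ be a real polynomial and $G_n:=2^{n/2}c[M]_n$. Then $0<v(c)<\infty$, the sequence $(G_n)$ converges stably in law to $\sqrt{v(c)J}\,\cN$, and
\[
\limsup_{n\ua\infty}\frac{G_n}{\sqrt{2\log n}}=-\liminf_{n\ua\infty}\frac{G_n}{\sqrt{2\log n}}=\sqrt{v(c)J}\qquad\text{a.s.~on }\{J>0\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The variance.} Let $d$ be the degree of $c$. We have $G_n=\sum_\lambda a_\lambda(Z_\lambda^2-\kappa(H))$, where $\lambda=(n-i,k)$ ranges over $0\le i\le d$ and $0\le k<2^{n-i}$, and $a_\lambda:=2^{i-n/2}c_iw_\lambda$. In particular, $|a_\lambda|\le C2^{-n/2}$. Let $K$ be the covariance matrix of $(Z_\lambda)$. For $i\le j$,
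\[
\Cov(Z_{n-i,k},Z_{n-j,l})=\rho_{j-i}(k-2^{j-i}l).
\]
The two vanishing moments of $\psi$, used in each variable, give $|\rho_i(k)|\le C(1+|k|)^{2H-4}$ for $i\le d$. So $v(c)<\infty$, the absolute row sums of $K$ are bounded, and $\|K\|_{\rm op}\le C$. The pair of levels $(i,j)$ with $i\le j$ contributes
\[
2^{1+i}c_ic_j\sum_{k\in\bZ}\rho_{j-i}(k)^2\cdot2^{j-n}\sum_lw_{n-j,l}\,w_{n-i,k+2^{j-i}l}
\]
to $2\sum_{\lambda,\lambda'}a_\lambda a_{\lambda'}K_{\lambda\lambda'}^2$, where weights with indices out of range are zero. For fixed $k$, the average over $l$ tends to $J$, because $g'(X)$ is continuous. By dominated convergence,
\begin{equation}\label{eq variance}
2\sum_{\lambda,\lambda'}a_\lambda a_{\lambda'}K_{\lambda\lambda'}^2\longrightarrow v(c)J\qquad\bP\text{-a.s.}
\end{equation}

\emph{Step 2: Positivity.} Multiplying $c$ by $z$ doubles $v(c)$, so in this step we may assume $c_0\neq0$. Let $G_n^\circ$ be defined like $G_n$, but with all $w_\lambda$ equal to one. The computation in Step 1 shows that $\Var G^\circ_n\to v(c)$. Choose $\chi\in C_c^\infty(0,1/2)$ with $\int\chi=0$ and $\int\chi\psi=1$, and let $\zeta_k:=h^H\zeta(\chi,kh,h)$. By \eqref{eq zeta}, $\Cov(\zeta_k,Z_{n,l})=\mathbf 1_{\{k=l\}}$. For $i\ge1$, the step function that defines $Z_{n-i,l}$ is constant on $(kh,kh+h/2)$, and so $\Cov(\zeta_k,Z_{n-i,l})=0$. Hence $\Theta_n:=2^{-n/2}\sum_k\zeta_k^2$ satisfies $\Cov(G_n^\circ,\Theta_n)=2c_0$. The decay of $\theta_\chi$ gives $|\Cov(\zeta_k,\zeta_l)|\le C(1+|k-l|)^{-3/2}$ and thus $\Var\Theta_n\le C$. The Cauchy--Schwarz inequality yields $v(c)\ge4c_0^2/C>0$.

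\emph{Step 3: Conditioning.} Let $\mathscr H_r$ be the linear span of the variables $Z_{l,k}$ with $0\le l\le r$ and $0\le k<2^l$, and of $W^{H,\nu}_{k2^{-r}}$ with $1\le k\le2^r$. These Gaussian spaces increase with $r$, and $\dim\mathscr H_r\le3\cdot2^r$. Put $\cG_r:=\sigma(\mathscr H_r)$ and $r_n:=n-4\log_2N_n$. Since $2^{r_n}\ge N_n$, all $a_\lambda$ are $\cG_{r_n}$-measurable.

Write $Z_\lambda=Z'_\lambda+Z''_\lambda$, where $Z'_\lambda$ is the orthogonal projection onto $\mathscr H_{r_n}$. Then $(Z''_\lambda)$ is independent of $\cG_{r_n}$, and the corresponding covariance matrices satisfy $K=K'+K''$. Both $K'$ and $K''$ have operator norm at most $C$, and $K'$ has rank at most $3\cdot2^{r_n}$. Let
\[
\wh G_n:=\sum_\lambda a_\lambda\big((Z''_\lambda)^2-K''_{\lambda\lambda}\big),
\]
which is $\cG_n$-measurable. The indices $\lambda$ split into at most $(d+1)N_n$ deterministic blocks, on each of which $a_\lambda$ does not depend on $\lambda$. With the sum and all matrices restricted to one such block,
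\[
\Big\|\sum_\lambda\big((Z'_\lambda)^2-K'_{\lambda\lambda}+2Z'_\lambda Z''_\lambda\big)\Big\|_2^2=2\tr(K'K')+4\tr(K'K'')\le C2^{r_n}.
\]
It follows that $\|G_n-\wh G_n\|_2\le CN_n2^{(r_n-n)/2}=C/N_n$. So $G_n-\wh G_n\to0$ a.s., and it suffices to prove the assertions for $\wh G_n$.

The conditional variance of $\wh G_n$ given $\cG_{r_n}$ is $s_n^2:=2\sum a_\lambda a_{\lambda'}(K''_{\lambda\lambda'})^2$. It differs from the sum in \eqref{eq variance} by at most $C2^{-n}\|K'\|_{\rm HS}\|K+K''\|_{\rm HS}\le C2^{(r_n-n)/2}$. Hence $s_n\to s_\infty:=\sqrt{v(c)J}$ a.s.

Given $\cG_{r_n}$, the variable $\wh G_n$ has the law of $\sum_l\varrho_l(\xi_l^2-1)$. Here the $\xi_l$ are independent standard normal variables, and the $\varrho_l$ are the eigenvalues of $(K'')^{1/2}\operatorname{diag}(a_\lambda)(K'')^{1/2}$. We have $|\varrho_l|\le C2^{-n/2}$ and $2\sum_l\varrho_l^2=s_n^2$. The Berry--Esseen theorem for independent summands therefore gives, on $\{s_n>0\}$,
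\begin{equation}\label{eq BE}
\sup_{x\in\bR}\big|\bP(\wh G_n>s_nx\,|\,\cG_{r_n})-\bP(\cN>x)\big|\le C\,\frac{\sum_l|\varrho_l|^3}{s_n^3}\le\frac{C2^{-n/2}}{s_n}.
\end{equation}

\emph{Step 4: Stable convergence.} By \eqref{eq BE} on $\{s_\infty>0\}$ and Chebyshev's inequality on $\{s_\infty=0\}$, we have $\bE[e^{\mathrm it\wh G_n}|\cG_{r_n}]\to e^{-t^2s_\infty^2/2}$ a.s.~for each $t\in\bR$. Both $\wh G_n$ and $s_\infty$ are measurable for $\cG_\infty:=\sigma(\bigcup_r\cG_r)$. For integrable $\xi$, martingale convergence gives $\bE[\xi|\cG_{r_n}]\to\bE[\xi|\cG_\infty]$ in $L^1$. Thus $\bE[\xi e^{\mathrm it\wh G_n}]\to\bE[\xi e^{-t^2s_\infty^2/2}]$, which is the asserted convergence.

\emph{Step 5: The law of the iterated logarithm.} Let $0<\varepsilon<1$. By \eqref{eq BE},
\[
\bP\big(\wh G_n>(1+\varepsilon)s_n\sqrt{2\log n},\ s_n>1/n\big)\le n^{-(1+\varepsilon)^2}+Cn2^{-n/2},
\]
which is summable. Hence $\limsup_n\wh G_n/\sqrt{2\log n}\le(1+\varepsilon)s_\infty$ a.s.~on $\{J>0\}$.

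For the reverse inequality, let $n_j:=\lfloor j^{1+\varepsilon}\rfloor$ and $\Omega_j:=\{\wh G_{n_j}>(1-\varepsilon)s_{n_j}\sqrt{2\log n_j}\}$. Since $n-r_n\le4(\log n)^2$, we have $r_{n_{j+1}}\ge n_j$ for large $j$, and then $\Omega_j\in\cG_{r_{n_{j+1}}}$. On $\{J>0\}$, \eqref{eq BE} gives
\[
\bP(\Omega_j\,|\,\cG_{r_{n_j}})=j^{-(1+\varepsilon)(1-\varepsilon)^2+o(1)}.
\]
These conditional probabilities have an infinite sum, because $(1+\varepsilon)(1-\varepsilon)^2<1$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $\Omega_j$ occur a.s.~on $\{J>0\}$. Letting $\varepsilon\downarrow0$ identifies the limit superior. The limit inferior follows by replacing $c$ with $-c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} and Proposition \ref{prop Holder}]
It is enough to prove the assertions on the event $\{I_1>0\}$ under the standing assumptions of this section. Indeed, multiplying $g$ by a smooth cutoff that equals one on $[-R-1,R+1]$ changes none of the quantities involved on $\{\sup_t|X_t|\le R\}$, and these events exhaust the probability space as $R\ua\infty$. Moreover, all quantities are functionals of the path of $X$, so almost sure statements pass to absolutely continuous laws. The same is true of stable convergence: one conditions the test variable on $X$ and multiplies it by the density, which vanishes a.s.~outside $\{I_1>0\}$. For Theorem \ref{thm main}, we can take $\gamma=1$ after the cutoff.

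We now work on $\{I_1>0\}=\{J>0\}$. The $L^2$-bound in Lemma \ref{lemma first}, together with $\sum n^{-2}<\infty$, and Lemma \ref{lemma fluct} for $c=1$ give
\begin{equation}\label{eq orders}
E_n=o(n4^{-\gamma Hn})\qquad\text{and}\qquad M_n=\cO(2^{-n/2}\sqrt{\log n})\qquad\text{a.s.}
\end{equation}
Thus $T_n$ converges exponentially fast to $\kappa(H)I_1>0$, and the estimators are well defined for large $n$.

Let $L_k:=\log_4T_k$ and $x:=\log_4(64\eta^2)$. By \eqref{eq QT}, we have $\wh\cR_k(\eta Y)=H-(L_k+x)/k$, and so
\[
\wh\cR_k(\eta Y)-\wh\cR_{k-1}(\eta Y)=\frac{x+L_k+k(L_{k-1}-L_k)}{k(k-1)}.
\]
The problem in Definition \ref{def seq} is therefore a weighted least squares problem in $x\in\bR$. Solving it gives
\[
\cR^s_n(Y)-H=\sum_{i=0}^m\omega_{n,i}\Big(\frac{n-i}n(L_{n-i-1}-L_{n-i})+\frac{L_{n-i}-L_n}n\Big),
\]
where the $\omega_{n,i}$ are proportional to $\alpha_i(n-i)^{-2}(n-i-1)^{-2}$ and sum to one. In particular, $\omega_{n,i}=\alpha_i/\sum_j\alpha_j+\cO(1/n)$. We linearize the logarithm at $\kappa(H)I_1$ and get
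\[
\cR^s_n(Y)-H=\frac{c^s[T]_n}{\kappa(H)I_1\log4}+\cO\Big(\frac1n\max_{0\le i\le m+1}|T_{n-i}-\kappa(H)I_1|\Big).
\]
Since $c^s(1)=0$, Lemma \ref{lemma first} and \eqref{eq orders} turn this into
\begin{equation}\label{eq master}
\cR^s_n(Y)-H=\frac{c^s[E]_n+c^s[M]_n}{\kappa(H)I_1\log4}+\cO\Big(\frac1n\max_{0\le i\le m+1}|E_{n-i}|\Big)+o(2^{-n/2})\qquad\text{a.s.}
\end{equation}

The bound in Proposition \ref{prop Holder} follows from \eqref{eq orders} and \eqref{eq master}. If $4\gamma H>1$, then $E_n=o(2^{-n/2})$, and Lemma \ref{lemma fluct} yields \eqref{eq LIL} and \eqref{eq CLT}. This proves the proposition, and also the theorem for $H>1/4$.

Now let $H\le1/4$ and $g\in C^2(\bR)$. Lemma \ref{lemma bias} with $p=2$ gives $E_n=\big(-\frac14\kappa(2H)I_2+o(1)\big)4^{-Hn}$. So \eqref{eq master} becomes
\[
\cR^s_n(Y)-H=\big(-\Lambda+o(1)\big)4^{-Hn}+\frac{c^s[M]_n}{\kappa(H)I_1\log4}\qquad\text{a.s.}
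\]
For $H=1/4$, parts (b) and (c) follow from Lemma \ref{lemma fluct}. For $H<1/4$, the last term is $o(4^{-Hn})$, and both $c^s(4^H)$ and $\kappa(2H)$ are strictly positive. This proves (a). Finally, on $\{I_2=0\}$ the function $g''$ vanishes on the range of $X$, which is an interval. There $A_{n,1}=0$ and hence $E_n=0$, so \eqref{eq LIL} follows from \eqref{eq master} and Lemma \ref{lemma fluct}.
\end{proof}

\section{Proof of Theorem \ref{thm extra}}

\begin{proof}[Proof of Theorem \ref{thm extra}]
As in the preceding proof, we may work on $\{I_1>0\}$ under the standing assumptions of Section \ref{sec proof}, with $\gamma=1$. Let $q:=4^H$. By \eqref{eq QT},
\[
Q_{n-i}/Q_n=q^i\,T_{n-i}/T_n\longrightarrow q^i\qquad\text{a.s.}
\]
The polynomials $\pi_n/Q_n$ have degree $p(p+1)/2$ and leading coefficient $(-1)^p$, and their coefficients converge to those of $\pi(u):=\prod_{j=1}^p(q-u^j)$. Hence their complex zeros converge to those of $\pi$. Now $q$ is a simple zero of $\pi$, and all other zeros have modulus at most $\sqrt q<q$. For large $n$, exactly one zero of $\pi_n$ is therefore close to $q$. It is real, because $\pi_n$ has real coefficients, and it is the largest real zero. Thus $u_n\to q$.

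We have $\pi'(q)=-q^{p-1}\prod_{j=1}^{p-1}(1-q^j)$, and so
\[
\sum_{i=0}^pe_i(q)q^iz^i=\prod_{j=1}^p(qz-q^j)=-q\pi'(q)\,c^{(p)}(z).
\]
It follows that $\pi_n(q)/Q_n=-q\pi'(q)\,c^{(p)}[T]_n/T_n$. On the other hand, the mean value theorem gives $\pi_n(q)/Q_n=(\pi'(q)+o(1))(q-u_n)$. Therefore,
\begin{equation}\label{eq extra}
\cR_n^{(p)}(Y)-H=\log_4\frac{u_n}q=(1+o(1))\,\frac{c^{(p)}[T]_n}{\kappa(H)I_1\log4}\qquad\text{a.s.}
\end{equation}

The polynomial $c^{(p)}$ vanishes at $1,q,\dots,q^{p-1}$. So $c^{(p)}[\,\cdot\,]$ annihilates the sequences $(q^{-in})_n$ for $0\le i<p$. If $H<1/2$, Lemma \ref{lemma bias} with $p+1$ in place of $p$ gives
\[
c^{(p)}[E]_n=\cO(4^{-pHn})+o(2^{-n/2})=o(2^{-n/2}),
\]
because $4pH>1$. If $H\ge1/2$, the same conclusion follows from \eqref{eq orders}. By Lemma \ref{lemma first}, we thus have $c^{(p)}[T]_n=c^{(p)}[M]_n+o(2^{-n/2})$ a.s. Both assertions now follow from \eqref{eq extra} and Lemma \ref{lemma fluct}.
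\end{proof}

\end{document}
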